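# How Many Principal Components Can the Conditional AIC Select in Sparse Functional Data?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Wang and Carroll (2013) derived a conditional Akaike information criterion (AIC) for densely observed curves, and found in simulations that it also works for sparse ones. We determine how far this extends. Let the number of curves tend to infinity, with a fixed number $m$ of observations per curve, signal-to-noise ratio $\rho$, and uniformly consistent, sufficiently regular pilot estimators. Then AIC selects at most $m\log(1+\rho)$ components, and suitable eigenfunctions and designs attain this bound asymptotically as $\rho\to\infty$. Fourier eigenfunctions in their natural order face a second ceiling: AIC is inconsistent if there are $9m^2$ or more components, whatever the eigenvalues, design and noise. Over all eigenvalues and designs, the largest number of Fourier components that it selects consistently is, up to rounding, of exact order $m\min\{\log(1+\rho),m\}$. For Fourier eigenfunctions and independent uniform times, we find the small-noise limit of the criterion. With nearly equal eigenvalues, the consistency threshold in this limit is $\{1.48\ldots+o(1)\}m^2$ components as $m\to\infty$. In the same setting, if there are more than $m$ components, any accurate estimate of AIC's Kullback–Leibler target selects at most $m$.

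**Key Words:** Akaike information criterion; Discrete orthogonal polynomials; Exponential sums; Functional data analysis; Principal components; Sparse designs.

**Short title:** The Conditional AIC in Sparse Functional Data

## 1 Introduction

In many longitudinal studies each curve is recorded, with error, at a few random times. Functional principal component analysis (FPCA) handles such data by pooling subjects to estimate the covariance function, and then predicting each subject's scores (Yao, Müller and Wang, 2005; Li and Hsing, 2010). The analyst must still choose the number of components.

Li, Wang and Carroll (2013), henceforth LWC, studied three ways to do so: a marginal Bayesian information criterion (BIC), a conditional AIC, and criteria of the type introduced by Bai and Ng (2002). Their theory for the last two requires the number $m$ of observations per curve to diverge. For instance, their Theorem 2 needs a penalty that tends to zero while dominating $1/m$. Yet with $m=5$, their AIC found the true order more often than their BIC in all five simulation scenarios. In one scenario there were more components than observations per curve. LWC reported the good performance on sparse data as a surprise.

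To our knowledge, the later evidence on this point is numerical. Chakraborty and Panaretos (2022) report settings on a common grid in which these criteria mostly underestimate the rank. Zhang, Sang and Qin (2025) find that the accuracy of the AIC varies greatly with $m$ and the noise level. Theory for a diverging number of components (Zhou, Wei and Yao, 2022; Yan and Yao, 2026) addresses estimation of the eigenfunctions. The closest theoretical analogue is the gap condition of Bai, Choi and Fujikoshi (2018) for AIC in high-dimensional principal component analysis, where the vectors are fully observed.

We keep $m$ fixed and ask how many components the criteria can select consistently. Counting parameters suggests about $m$. The answer turns out to be quite different, and it has three parts.

1. We prove two lower bounds on $m$. To select $p_0$ components at signal-to-noise ratio $\rho$, AIC needs $m\ge p_0/\log(1+\rho)$. For Fourier eigenfunctions in their natural order it also needs $m>p_0^{1/2}/3$.
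2. We construct examples, with dependent observation times as LWC allow, showing that the first bound has the best possible constant and that the two together give the exact order for Fourier eigenfunctions.
3. For Fourier eigenfunctions and independent uniform times, the setting of LWC's Scenarios I and V, we compute the small-noise limit of the criterion. It depends on the $(m-1)$th derivative of the process. For nearly equal eigenvalues it gives a sharp threshold at about $1.48m^2$ components.

The bounds and examples also cover the logarithmic Bai–Ng criteria. Our tools come partly from outside statistics. The Fourier ceiling uses the interpolation argument behind Turán's first main theorem on power sums (Turán, 1984). The examples exploit the ill-conditioning of prolate matrices (Slepian, 1978), through the finite-difference test vectors used in super-resolution (Donoho, 1992). The small-noise calculation is related to the flat limit of kernel matrices (Barthelmé and Usevich, 2021).

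Section 2 describes the model and the criteria. Section 3 gives the bounds and their sharpness, and Section 4 treats independent times. Section 5 summarizes. The proofs are in the **Supplementary Material**.

## 2 Functional principal component analysis

### 2.1 Data structure and model assumptions

For $i=1,\ldots,n$ and $j=1,\ldots,m$, with $m\ge2$, we observe times $t_{ij}\in[0,1]$ and
$$W_{ij}=X_i(t_{ij})+U_{ij}.$$
The curves have mean $\mu$ and covariance $R(s,t)=\sum_{j=1}^{p_0}\omega_j\psi_j(s)\psi_j(t)$, where the $\psi_j$ are orthonormal. A *model* is a distribution of the data satisfying the following.

**(A.1)** The subjects are independent and identically distributed. For each subject, the vector of times, the curve and the $m$ errors are mutually independent. The errors have mean zero and variance $\sigma^2>0$. The times have a common positive marginal density $f_1$ and may be dependent within a subject.

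**(A.2)** $R$ is Lipschitz, $1\le p_0<\infty$, and $\omega_1>\cdots>\omega_{p_0}>0$.

The signal-to-noise ratio is $\rho=\sigma^{-2}\int R(t,t)f_1(t)\,dt$, and we write $L=\log(1+\rho)$. A *Fourier model* has
$$\psi_1=1,\qquad \psi_{2k}(t)=\sqrt2\sin(2\pi kt),\qquad \psi_{2k+1}(t)=\sqrt2\cos(2\pi kt).\tag{1}$$
All our examples can be taken Gaussian, with zero mean, smooth eigenfunctions and a smooth positive joint density of the times. They therefore also satisfy LWC's model assumptions.

### 2.2 The estimators and the criteria

Let $\widehat\mu$, $\widehat R$ and $\widetilde\sigma^2$ be pilot estimators, with $\widehat R$ symmetric. Put $\epsilon_n=\sup|\widehat R-R|$, and let $M_n$ be the Lipschitz constant of $\widehat R$.

**(A.3)** $\sup|\widehat\mu-\mu|+|\widetilde\sigma^2-\sigma^2|+\epsilon_n(1+M_n)\to0$ in probability.

In our examples, LWC's local linear estimators satisfy (A.3) with a Lipschitz kernel and bandwidths $h\asymp n^{-1/5}$. Li and Hsing (2010) give their uniform consistency, with $\epsilon_n=O_p[h^2+\{\log n/(nh^2)\}^{1/2}]$, and Section S.1 explains why $M_n=O_p(h^{-1})$. The term $\epsilon_nM_n$ is needed only for candidate orders above $p_0$.

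Let $(\widehat\omega_j,\widehat\psi_j)$ be the ordered eigenpairs of $\widehat R$. Bold symbols denote vectors of values at a subject's times. The residual variance after predicting $p$ scores by conditional expectation is
$$\widehat\sigma^2_{[p]}=\frac1{nm}\sum_{i=1}^n\|\widehat A_{ip}^{-1}(\boldsymbol W_i-\widehat{\boldsymbol\mu}_i)\|^2,\qquad 
\widehat A_{ip}=I+\widetilde\sigma^{-2}\sum_{j\le p}\widehat\omega_j\widehat{\boldsymbol\psi}_{ij}\widehat{\boldsymbol\psi}_{ij}^{\rm T}.$$
Let $\widehat p$ minimize
$$IC(p)=\log\widehat\sigma^2_{[p]}+pg_n\tag{2}$$
over $0\le p\le p_{\max}$, for a fixed $p_{\max}>p_0$. Throughout, we assume
$$g_n\to g,\qquad 1/(2m)\le g\le1 .$$
LWC's AIC is equivalent to (2) with $g=2/m$. Their criteria $IC_{p1}$, $IC_{p2}$ and $IC_{p3}$ all have $g=(\log m)/m$. We also consider their additive criterion $PC(p)=\widehat\sigma^2_{[p]}+p\widetilde\sigma^2g_n$.

Limits of probabilities are taken as $n\to\infty$ with the model fixed. We call (2) *consistent* for a model if $\mathrm{pr}(\widehat p=p_0)\to1$ for all estimators satisfying (A.3). It *underfits* if $\mathrm{pr}(\widehat p<p_0)\to1$ for all such estimators.

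## 3 Main results

### 3.1 The critical penalty

For one subject, and $p\le p_0$, define the random $m\times m$ matrices
$$\Omega_p=\sum_{j\le p}\omega_j\boldsymbol\psi_j\boldsymbol\psi_j^{\rm T},\qquad A_p=I+\sigma^{-2}\Omega_p,\qquad A=A_{p_0}.$$
Put $A_p=A$ for $p>p_0$. Let
$$u_p=m^{-1}\mathrm E\,\mathrm{tr}(A_p^{-1}AA_p^{-1}),\qquad w_p=m^{-1}\mathrm E\,\mathrm{tr}(A_p^{-1}),\qquad 
g^*=\min_{0\le p<p_0}\frac{\log(u_p/u_{p_0})}{p_0-p}.$$

**Theorem 1** *Under (A.1)–(A.3), $\widehat\sigma^2_{[p]}\to\sigma^2u_p$ in probability for each $p$, and $g^*>0$. Moreover, $\mathrm{pr}(\widehat p>p_0)\to0$. Criterion (2) is consistent if $g<g^*$ and underfits if $g>g^*$.*

Thus, for fixed $m$, the only asymptotic danger is underfitting. The remaining results concern how large $p_0$ can be while $g^*$ exceeds $g$.

### 3.2 Two ceilings

**Theorem 2** *Assume (A.1)–(A.3).*

*(a) In every model, $\mathrm{pr}(\widehat p\le 2L/g)\to1$.*

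*(b) In every Fourier model with $p_0\ge18m/g$, criterion (2) underfits.*

For AIC these ceilings are $m\log(1+\rho)$ and $9m^2$. For example, with $m=5$ and $\rho=1$, AIC eventually selects at most three components, however many curves are collected.

### 3.3 Sharpness

Let $\bar p(m,\rho)$ be the largest $p_0$ for which (2) is consistent in some model with signal-to-noise ratio at most $\rho$. Set it to zero if there is no such model. Define $\bar p_F(m,\rho)$ in the same way, using only Fourier models.

**Theorem 3** *(a) There is an absolute constant $c>0$ such that, for all $m\ge2$ and $\rho>0$,*
$$\lfloor c\min(L,m)/g\rfloor\le\bar p_F(m,\rho)\le\min(2L,18m)/g .$$

*(b) If $L\to\infty$ and $gm\le L=o(m)$, then $\bar p_F(m,\rho)\sim2L/g$.*

*(c) If $L/(gm)\to\infty$, with $m$ fixed or varying, then $\bar p(m,\rho)\sim2L/g$.*

For AIC, part (c) says that $\bar p(m,\rho)\sim m\log(1+\rho)$ as $\rho\to\infty$, uniformly in $m$. It also shows that Theorem 2(b) needs a restriction on the eigenfunctions. For the logarithmic Bai–Ng criteria, the order in (a) is smaller than for AIC by a factor $\log m$.

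## 4 Independent observation times

### 4.1 The small-noise limit

In this section the model is a Fourier model and the times are independent and uniform. We fix the eigenvalues and let $\sigma\to0$, after $n\to\infty$.

Let $m^\circ$ be the smallest odd integer that is at least $m$, and write $\partial=d/dt$. For $m^\circ\le p\le p_0$, let $P_{p,t}$ be the real monic polynomial of degree $m-1$ that attains
$$D_p(t)=\min_P\sum_{j\le p}\omega_j\{P(\partial)\psi_j(t)\}^2 .$$
This is the error variance in predicting the $(m-1)$th derivative at $t$ linearly from the lower derivatives, under the model truncated at $p$. Under the full model, the same predictor has error variance
$$H_p(t)=\sum_{j\le p_0}\omega_j\{P_{p,t}(\partial)\psi_j(t)\}^2 .$$
Put
$$\mathcal I_p=\int_0^1\frac{D_p(t)+H_p(t)}{2D_p(t)^{3/2}}\,dt .$$

**Theorem 4** *In a Fourier model with independent uniform times, as $\sigma\to0$, we have $u_p\to\infty$ for $p<\min(m^\circ,p_0)$, and*
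$$u_p\sim 2^{m-5/2}\pi(m-1)\,\sigma\{\log(1/\sigma)\}^{m-2}\,\mathcal I_p\qquad(m^\circ\le p\le p_0).$$
*Consequently*
$$g^*\to g_0:=\min_{m^\circ\le p<p_0}\frac{\log(\mathcal I_p/\mathcal I_{p_0})}{p_0-p},$$
*where an empty minimum is $+\infty$.*

Once $p\ge m^\circ$, a typical subject's data are fitted almost exactly. The residual variance then comes from the rare subjects whose $m$ times all lie close together. These subjects carry information about the $(m-1)$th derivative, to which the high frequencies contribute heavily.

### 4.2 A sharp threshold

Let $y_0=0.674\ldots$ solve $y(1+e^y)=2$, and put $\kappa=1/y_0=1.48\ldots$.

**Theorem 5** *Consider Fourier models with independent uniform times. For each pair $(m,p_0)$ below, the conclusion holds if $\omega_1/\omega_{p_0}$ is close enough to 1 and then $\sigma$ is small enough.*

*(a) If $p_0\le(2m-1)/g-2m$, criterion (2) is consistent. For AIC this range is $p_0\le m^2-5m/2$.*

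*(b) Fix $\eta>0$ and let $m$ be sufficiently large. Then AIC is consistent if $p_0\le(\kappa-\eta)m^2$, and underfits if $p_0\ge(\kappa+\eta)m^2$.*

### 4.3 The additive criterion and the Kullback–Leibler target

LWC derived their AIC as an approximation to the conditional Kullback–Leibler information, their equation (15):
$$\Delta(p)=nm\log\widehat\sigma^2_{[p]}+\widehat\sigma^{-2}_{[p]}\Big(nm\sigma^2+\sum_i\|\boldsymbol X_i-\widehat{\boldsymbol X}_{i,[p]}\|^2\Big),$$
where $\widehat{\boldsymbol X}_{i,[p]}=\boldsymbol W_i-\widehat A_{ip}^{-1}(\boldsymbol W_i-\widehat{\boldsymbol\mu}_i)$. One might try to improve the AIC for sparse data through a more accurate bias correction, in the spirit of Vaida and Blanchard (2005). For recovering the order at low noise, this has the opposite effect.

**Corollary 1** *Assume (A.1)–(A.3) in a Fourier model with independent uniform times and any fixed eigenvalues. For all sufficiently small $\sigma$, the following hold with probability tending to one.*

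*(a) $PC$ selects $\min(p_0,m^\circ)$ components.*

*(b) If $p_0>m$, every criterion of the form $\Delta(p)+o_p(n)$ selects at most $m$ components.*

LWC's Scenario V with $m=5$ has $p_0=6>m^\circ$. There $PC_{p1}$ found the true order in 7% of runs, against 47% for AIC and 54.5% for $IC_{p1}$. This agrees qualitatively with Corollary 1(a) and Theorem 5(a), although that simulation is not in their limiting regime.

## 5 Summary

### 5.1 Basic summary

With a bounded number of observations per curve, the conditional AIC can consistently select many more components than there are observations on a curve. Its range is limited by $m\log(1+\rho)$ in general, and also by a multiple of $m^2$ for Fourier eigenfunctions. Both limits are attained in the senses stated in Theorems 3 and 5. They come from the nonvanishing penalty, since $g^*>0$ in every model.

### 5.2 Discussion of the restrictions

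The quadratic regime requires very accurate measurements. By Theorem 2(a), AIC cannot reach $\kappa m^2$ components unless $\rho\ge e^{\kappa m}-1$. At moderate noise the logarithmic ceiling is the relevant one.

The examples in Theorem 3 use dependent times, and we have not determined the exact order at finite $\rho$ for independent times. We have also not found the best constant in the quadratic ceiling for AIC over all eigenvalues and designs. Asymptotically it lies between $\kappa$ and 9.

---

# Supplementary Material

Inequalities between symmetric matrices are in the positive semidefinite order, and $\mathrm i=\sqrt{-1}$.

## S.1 A basic inequality and the proof of Theorem 1

**Lemma S.1** *We have $u_0=1+\rho$. For $p<p_0$,*
$$u_p\ge w_p>w_{p_0}=u_{p_0},\qquad \frac{u_p}{u_{p_0}}\ge\Big(\frac{w_p}{w_{p_0}}\Big)^2.\tag{S.1}$$
*Also $(1+\rho)^{-1}\le u_{p_0}<1$.*

**Proof:** The formula for $u_0$ is immediate. The first chain follows from $A_p\le A$, since $A_p\ne A$ with positive probability. Next,
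$$\mathrm{tr}(A_p^{-1})=\mathrm{tr}\{(A^{1/2}A_p^{-1})^{\rm T}A^{-1/2}\},$$
so the Cauchy–Schwarz inequality gives $w_p^2\le u_pw_{p_0}$. Taking $p=0$, where $w_0=1$, gives the last assertion. ∎

**Proof of Theorem 1:** The operator norm of $\widehat R-R$ is at most $\epsilon_n$. For $j\le p_0$ the eigenvalue $\omega_j$ is simple. Hence $\widehat\omega_j\to\omega_j$ and, after a choice of sign, $\widehat\psi_j\to\psi_j$ in $L^2$, in probability. The identity $\widehat\omega_j\widehat\psi_j=\widehat R\widehat\psi_j$ makes this convergence uniform.

For $j>p_0$, we have $|\widehat\omega_j|\le\epsilon_n$, and so $\|R\widehat\psi_j\|_2\le2\epsilon_n$. The range of $R$ is a finite-dimensional space of bounded functions. Therefore $\phi=\widehat\omega_j\widehat\psi_j=\widehat R\widehat\psi_j$ satisfies $b:=\sup|\phi|\le C\epsilon_n$.

Since $\phi$ is $M_n$-Lipschitz, $|\phi|\ge b/2$ on an interval of length $\min(1,b/M_n)/2$. Thus $\widehat\omega_j^2=\|\phi\|_2^2\ge b^2\min(1,b/M_n)/8$. If $\widehat\omega_j\neq0$, it follows that
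$$|\widehat\omega_j|\sup\widehat\psi_j^2=b^2/|\widehat\omega_j|\le\sqrt8\max\{b,(bM_n)^{1/2}\}=o_p(1).$$

Consequently $\max_i\|\widehat A_{ip}-A_{ip}\|=o_p(1)$, where $A_{ip}\ge I$ is the matrix $A_p$ of subject $i$. Given the times, $\boldsymbol W_i-\boldsymbol\mu_i$ has mean zero and covariance $\sigma^2A_{ip_0}$. The law of large numbers now gives $\widehat\sigma^2_{[p]}\to\sigma^2u_p$.

The limit of $IC(p)$ is $\log(\sigma^2u_p)+gp$, which increases strictly for $p\ge p_0$. The statements about $\widehat p$ follow by comparing finitely many limits. Finally, $g^*>0$ by (S.1). ∎

**The Lipschitz constant of the local linear estimator.** This estimator is a rational function of finitely many kernel averages, with denominators bounded away from zero with probability tending to one. Each average, and $h$ times each of its first derivatives, is bounded by a constant times a box-kernel average of $1$, $|W_{ij}|$ or $|W_{ij}W_{ik}|$. Chebyshev's inequality and a union bound over $O(h^{-2})$ cells show that these box averages are uniformly $O_p(1)$ when $nh^4\to\infty$. Hence $M_n=O_p(h^{-1})$.

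## S.2 Proof of Theorem 2

**(a)** By Lemma S.1, $\log(u_0/u_p)\le2L$ for every $p$. Hence the limit of $IC(p)-IC(0)$ is positive whenever $gp>2L$.

**(b)** Let $s=\lceil p_0/(2m)\rceil$, and let $p=2K+1$ be the smallest odd integer with $p\ge ms$. Put $K'=\lfloor p_0/2\rfloor$. Then
$$K\le ms/2,\qquad K'\le ms,\qquad p\le p_0/2+3m/2 .$$

Fix any times $t_1,\ldots,t_m$ and any $v\in\mathbb R^m$. Put $f(k)=\sum_jv_je^{2\pi\mathrm ikt_j}$ and $S=\sum_{|k|\le K}|f(k)|^2$. Because the eigenvalues decrease,
$$v^{\rm T}\Omega_pv\ge\omega_pS,\qquad v^{\rm T}(\Omega_{p_0}-\Omega_p)v\le2\omega_p\sum_{K<k\le K'}|f(k)|^2.\tag{S.2}$$

Let $z_j=e^{2\pi\mathrm ist_j}$. For an integer $a\ge0$, Newton's interpolation formula gives the remainder of $z^a$ on division by $\prod_j(z-z_j)$ as
$$\sum_{l=0}^{\min(a,m-1)}h_{a-l}(z_1,\ldots,z_{l+1})\prod_{j\le l}(z-z_j)=:\sum_{l<m}c_{al}z^l .$$
Here $h_{a-l}$ is the complete homogeneous symmetric polynomial, which has $\binom al$ monomials. Since $|z_j|=1$,
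$$\sum_l|c_{al}|\le\sum_l\binom al2^l\le3^a .$$
Also $f(k+as)=\sum_{l<m}c_{al}f(k+ls)$ for every integer $k$.

Call $\{-K+as,\ldots,-K+as+s-1\}$ block $a$. Blocks $0,\ldots,m-1$ lie in $[-K,K]$. By the triangle inequality in $\ell^2$, the sum of $|f|^2$ over block $a$ is therefore at most $9^aS$. Every $k\in(K,K']$ lies in a block with $a\le3m/2$. So (S.2) gives
$$A\le\{1+(9/4)27^m\}A_p\le41^mA_p .$$
It follows that
$$\mathrm{tr}(A_p^{-1}AA_p^{-1})\le41^m\,\mathrm{tr}(A_p^{-1})\le41^{2m}\,\mathrm{tr}(A^{-1}).$$
Thus $\log(u_p/u_{p_0})\le2m\log41<7.5m$. On the other hand, $g(p_0-p)\ge9m-1.5m=7.5m$. Hence $g>g^*$. ∎

## S.3 Proof of Theorem 3

The upper bounds follow from Theorem 2.

For the lower bounds we first use equal eigenvalues and times $t_j=T+\tau_j\pmod 1$, with $T$ uniform and the $\tau_j$ fixed. The eigenfunctions are trigonometric. If $g<g^*$ in such a configuration, decrease the eigenvalues slightly to make them strictly decreasing, and add small independent normal perturbations to the times modulo 1. The result is a model with uniform $f_1$, a smooth positive design density, and no larger signal-to-noise ratio. Each $u_p$ is the expectation of a continuous periodic function of the times that is also continuous in the eigenvalues. Hence $g<g^*$ persists.

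**Lemma S.2** *In such a configuration, take $Q$ eigenfunctions with all eigenvalues equal to $\sigma^2\rho/Q$. Suppose that $2\log(w_q/w_Q)>gQ$ for some $q<Q$. Then truncation at some $p_0\in(q,Q]$ gives $g<g^*$ and signal-to-noise ratio at most $\rho$.*

**Proof:** Let $p_0$ be the smallest minimizer of $2\log w_p+gp$ on $\{0,\ldots,Q\}$. Since $w_p$ is nonincreasing, the hypothesis excludes $p_0\le q$. Truncation does not change $w_p$ for $p\le p_0$. So, for $p<p_0$, (S.1) gives
$$\log(u_p/u_{p_0})\ge2\log(w_p/w_{p_0})>g(p_0-p).\qquad∎$$

**Construction 1: times spread over the interval.** We show that
$$1\le p_0\le m-1\ \text{ and }\ gp_0\le L\quad\Longrightarrow\quad\bar p_F\ge p_0.\tag{S.3}$$
Use (1), $\tau_j=j/m$, and eigenvalues $\sigma^2\rho/p_0$. The vectors $\boldsymbol\psi_1,\ldots,\boldsymbol\psi_{p_0}$ are orthogonal, each with squared length $m$. With $a=1+m\rho/p_0$,
$$u_p=\{m-p_0+p/a+(p_0-p)a\}/m .$$
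Thus $\log u_p$ is concave in $p$. For $p<p_0$ this gives
$$\log(u_p/u_{p_0})\ge(1-p/p_0)\log(u_0/u_{p_0})>(p_0-p)L/p_0,$$
which proves (S.3).

**Construction 2: times in a short window.** Fix $x\in(0,1)$, and put $d=\lceil L/\{-2\log\sin(\pi x/2)\}\rceil$. We show that, for odd $Q$,
$$d+1\le m\le Q\ \text{ and }\ gQ<2L-4\log(2d+2)\quad\Longrightarrow\quad\bar p_F>xQ.\tag{S.4}$$
Use (1), $\tau_j=j/Q$, and eigenvalues $\sigma^2\rho/Q$. Discrete Fourier orthogonality gives $A_Q=(1+\rho)I$, so $w_Q=e^{-L}$.

Let $q=\lfloor xQ\rfloor$. Let $v$ have entries $(-1)^l\binom dl$, $0\le l\le d$, in $d+1$ consecutive positions, and zeros elsewhere. Then $\|v\|^2=\binom{2d}d\ge4^d/(2d+1)$. In the notation of Section S.2, $|f(k)|=|2\sin(\pi k/Q)|^d$. Only frequencies $|k|\le xQ/2$ enter $A_q$, and there are at most $Q$ of them. Therefore
$$v^{\rm T}A_qv/\|v\|^2\le1+\rho(2d+1)\sin^{2d}(\pi x/2)\le2d+2 .$$

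There are at least $m/(2d+2)$ such vectors with disjoint supports. For a unit vector $e$ we have $e^{\rm T}A_q^{-1}e\ge1/(e^{\rm T}A_qe)$. Hence $w_q\ge(2d+2)^{-2}$, and Lemma S.2 gives (S.4).

**Part (a).** Since $\bar p_F$ is nondecreasing in $\rho$, we may assume $L\le m$. Take $x=1/3$, so that $d=\lceil L/\log4\rceil$. Choose an absolute $L_0\ge1$ such that $L\ge L_0$ implies both $d+1\le L$ and $4\log(2d+2)+2<L$.

If $L\ge L_0$ and $L/g\ge m$, apply (S.4) with the smallest odd $Q\ge L/g$. This gives $\bar p_F>L/(3g)$.

Otherwise $L/g\le2mL_0$. Then $p_0=\lfloor L/(4L_0g)\rfloor\le m/2$ is either zero or satisfies the conditions in (S.3). Thus $c=1/(4L_0)$ works.

**Part (b).** Fix $x<1$. Then $d=O(L)=o(m)$. The largest odd $Q$ satisfying the second condition in (S.4) has $Q\sim2L/g$, and so $Q\ge m$ eventually. Apply (S.4) and let $x\uparrow1$.

**Part (c).** Here $L\to\infty$, because $gm\ge1/2$. Fix $x\in(0,1)$, and take
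$$\tau_j=j/m^\circ,\qquad Q=\lfloor2xL/g\rfloor,\qquad q=Q-m^\circ\sim2xL/g .$$
As eigenfunctions take $\sqrt2\cos(2\pi lm^\circ t)$ for $l=1,\ldots,q$, followed by the first $m^\circ$ functions in (1). Let all eigenvalues be $\sigma^2\rho/Q$.

Each of the first $q$ functions is constant across a subject's times. So $\Omega_q$ has rank at most one and $w_q\ge1/2$. The last $m^\circ$ functions give $A_Q\ge(1+\rho m^\circ/Q)I$. Since $1\le Q/m^\circ\le4L$,
$$2\log(w_q/w_Q)\ge2L-2\log(8L)>gQ$$
eventually. Lemma S.2 gives $\bar p>q$. Let $x\uparrow1$. ∎

## S.4 Proofs of Theorem 4 and Corollary 1

The proof of Theorem 4 uses only that the eigenvalues are positive. Constants may depend on them and on $m$, but not on $\sigma$.

**Step 1: orders below $m^\circ$.** Suppose $p<\min(m,p_0)$. The vectors $\boldsymbol\psi_1,\ldots,\boldsymbol\psi_{p+1}$ are almost surely linearly independent, because the functions are analytic and linearly independent. Choose a unit vector $v$ orthogonal to the first $p$ of them but not to the last. Then
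$$\mathrm{tr}(A_p^{-1}AA_p^{-1})\ge v^{\rm T}Av\to\infty,$$
and Fatou's lemma gives $u_p\to\infty$.

The remaining case is $p=m<p_0$ with $m$ even. If $\sum_jt_j=1/2\pmod1$, the function $\prod_j\sin\{\pi(t-t_j)\}$ lies in the span of $\psi_1,\ldots,\psi_m$. So $\Omega_m$ is singular on this hypersurface. Near a point of it with distinct times, $\Omega_{p_0}\ge cI$, by trigonometric interpolation.

Singular values are Lipschitz functions of a matrix. Hence the least eigenvalue of $\Omega_m$ is $O(\sigma^2)$ on a part of this neighbourhood with probability at least $c\sigma$. On that part, $\mathrm{tr}(A_m^{-1}AA_m^{-1})\ge c\sigma^{-2}$. Thus $u_m\to\infty$.

**Step 2: divided differences.** From now on $m^\circ\le p\le p_0$. Write $|v|_p^2=v^{\rm T}\Omega_pv$. Regard the times as points on a circle, and let $\Pi_j$ be the product of the circular distances from $t_j$ to the other times. Cutting the circle at its largest gap represents the times by real numbers with $t_1\in[0,1]$ and diameter at most $1-1/m$. These configurations form a compact set.

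For distinct times, every $v\in\mathbb R^m$ has a representation by divided differences,
$$\sum_jv_j\phi(t_j)=\sum_{k=1}^ma_k\,\phi[t_{m-k+1},\ldots,t_m],\qquad a_m=v_1\prod_{j\ge2}(t_1-t_j).$$
Then $|v|_p^2=a^{\rm T}G_pa$, where the Gram matrix $G_p$ extends continuously to coincident times.

A nonzero trigonometric polynomial of degree at most $(m^\circ-1)/2$ has at most $m^\circ-1$ zeros per period, counting multiplicity. Hermite interpolation with $m\le m^\circ$ conditions is therefore always solvable in this space. So $G_p$ is positive definite throughout the compact set, and hence uniformly so. Using symmetry in the times, and $\psi_1=1$, we obtain
$$|v|_{p_0}\le C|v|_p,\qquad |v_j|\Pi_j\le C|v|_p\ \ (1\le j\le m),\qquad \Big|\sum_jv_j\Big|\le C|v|_p.\tag{S.5}$$

Let $v^\circ$ minimize $|v|_p$ subject to $v_1=1$. When all the times approach $t_1$, a divided difference of order $k$ tends to $\phi^{(k)}(t_1)/k!$. By continuity and positive definiteness of $G_p$,
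$$\frac{|v^\circ|_p^2}{\Pi_1^2}\to\frac{D_p(t_1)}{\{(m-1)!\}^2},\qquad \frac{|v^\circ|_{p_0}^2}{\Pi_1^2}\to\frac{H_p(t_1)}{\{(m-1)!\}^2}.\tag{S.6}$$

**Step 3: the integrand.** Let $v^*$ minimize $v^{\rm T}A_pv$ subject to $v_1=1$. The first column of $A_p^{-1}$ is $v^*/(v^{*\rm T}A_pv^*)$. By exchangeability of the times, $u_p=\mathrm E\,\Phi$, where
$$\Phi=\frac{\|v^*\|^2+\sigma^{-2}|v^*|_{p_0}^2}{(\|v^*\|^2+\sigma^{-2}|v^*|_p^2)^2}.$$
Put $Y=\Pi_1/\{\sigma(m-1)!\}$. By (S.5), $\Phi\le C/(1+Y^2)$.

Let $x_2,\ldots,x_m$ be the circular distances from $t_1$ to the other times. The variables $-\log(2x_j)$ are independent standard exponentials, independent of $t_1$. Condition on $t_1$ and on $Y=y>0$. These variables are then their sum, which tends to infinity as $\sigma\to0$, times a uniform point of the unit simplex. Use the same point of the simplex for all $\sigma$.

After relabelling, we almost surely have $x_m\to0$ and $x_j/x_{j+1}\to0$ for $2\le j<m$. For $j\ge3$ it follows that
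$$\Pi_j/\Pi_1\sim\prod_{2\le l<j}x_j/x_l\to\infty .$$
Since $\Pi_1\asymp\sigma$, (S.5) shows that any vectors with $v_1=1$ and $|v|_p=O(\sigma)$ converge to $(1,-1,0,\ldots,0)$. This applies to $v^\circ$ by (S.6), and then to $v^*$ by its optimality.

The optimality of $v^\circ$ and of $v^*$ also gives
$$\sigma^{-2}|v^*-v^\circ|_p^2=\sigma^{-2}(|v^*|_p^2-|v^\circ|_p^2)\le\|v^\circ\|^2-\|v^*\|^2\to0 .$$
By (S.5), $\sigma^{-2}|v^*-v^\circ|_{p_0}^2\to0$ as well. Hence, under this conditioning,
$$\Phi\to\frac{2+y^2H_p(t_1)}{\{2+y^2D_p(t_1)\}^2}.$$

**Step 4: integration.** The variable $2^{m-1}\Pi_1$ has density $\{\log(1/z)\}^{m-2}/(m-2)!$ on $(0,1)$. So the density of $Y$, divided by $\sigma\{\log(1/\sigma)\}^{m-2}$, converges to $2^{m-1}(m-1)$ and is bounded by $C(1+|\log y|)^{m-2}$. Dominated convergence applies. The formula for $u_p$ follows from
$$\int_0^\infty\frac{2+y^2H}{(2+y^2D)^2}\,dy=\frac{\pi}{2^{3/2}}\,\frac{D+H}{2D^{3/2}} .$$
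Since $u_{p_0}<1$, the orders in Step 1 contribute $+\infty$ to the limit of $g^*$. ∎

**Proof of Corollary 1:** By Theorem 1, $PC(p)/\sigma^2\to u_p+gp$ in probability. As $\sigma\to0$, we have $u_p\to\infty$ for $p<\min(p_0,m^\circ)$. For the other orders, either $u_p\to0$ (if $p_0\ge m^\circ$) or $u_p=u_{p_0}<1$ (if $p_0<m^\circ$). This proves (a).

For (b), note that $\boldsymbol X_i-\widehat{\boldsymbol X}_{i,[p]}=\widehat A_{ip}^{-1}(\boldsymbol W_i-\widehat{\boldsymbol\mu}_i)-\boldsymbol U_i$. As in the proof of Theorem 1, its average squared entry converges to $\sigma^2(u_p-2w_p+1)$. Hence
$$\Delta(p)/(nm)\to1+\log\sigma^2+\log u_p+2(1-w_p)/u_p .$$
At $p=0$ the last two terms sum to $L=O\{\log(1/\sigma)\}$. For $p\ge m^\circ$, we have $w_p\le u_p\to0$, and by Theorem 4 their sum is of order $\sigma^{-1}\{\log(1/\sigma)\}^{2-m}$. So, for small $\sigma$, every minimizer of the limit is at most $m^\circ-1\le m$. ∎

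## S.5 Proof of Theorem 5

The ratios $\mathcal I_p/\mathcal I_{p_0}$ are continuous in the eigenvalues and invariant under a common rescaling. By Theorems 1 and 4, it therefore suffices to prove the required strict inequalities between $g$ and $g_0$ when all $\omega_j=1$. We may assume $p_0>m^\circ$.

Put $d=m-1$ and $J_p=\int_0^1 D_p^{-1/2}$, so that $\mathcal I_{p_0}=J_{p_0}$. Theorem 4, applied also to the model truncated at $p$, gives $w_p/w_{p_0}\to J_p/J_{p_0}$. By (S.1),
$$\mathcal I_p/\mathcal I_{p_0}\ge(J_p/J_{p_0})^2\qquad(m^\circ\le p<p_0).\tag{S.7}$$

### S.5.1 Exact formulas

Fix $K$ with $2K-1\ge m$. Let $q_0,\ldots,q_d$ be the orthonormal polynomials for counting measure on the integers $|k|<K$, with positive leading coefficients. We use three standard facts about these discrete Chebyshev polynomials (Szegő, 1975, Sections 2.8 and 3.3; Koekoek, Lesky and Swarttouw, 2010, Section 9.5).

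1. The polynomial $q_l$ has the parity of $l$. Its zeros lie in $(-K,K)$ and interlace with those of $q_{l-1}$. Hence $q_d(x)/x^d$ and $q_d(x)/q_l(x)$ are positive and nondecreasing for $x\ge K$.
2. On $\nu$ consecutive integers, the monic orthogonal polynomial of degree $l$ has squared norm $C_l(\nu+l)!/(\nu-l-1)!$, where $C_l$ depends only on $l$.
3. The difference equation, evaluated at $K$, reads $q_d(K+1)=\{1+d(d+1)/(2K)\}q_d(K)$.

The real monic polynomials $P$ of degree $d$ are parametrized by $\alpha=(\alpha_0,\ldots,\alpha_{d-1})\in\mathbb R^d$ through
$$P(2\pi\mathrm ik)=\mathrm i^dD^{1/2}\{F(k)+\mathrm iG(k)\},\qquad F=q_d+\sum_{l<d,\ l\equiv d}\alpha_lq_l,\qquad G=\sum_{l<d,\ l\not\equiv d}\alpha_lq_l .$$
Here congruences are modulo 2, and $D>0$ is fixed by the leading coefficient. The values $P(\partial)\psi_{2k}(t)$ and $P(\partial)\psi_{2k+1}(t)$ are the imaginary and real parts of $\sqrt2P(2\pi\mathrm ik)e^{2\pi\mathrm ikt}$. The sum of squares over $j\le2K-1$ is $D(1+\|\alpha\|^2)$. So $D_{2K-1}=D$, with minimizer $\alpha=0$.

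Write $\mathrm i^de^{2\pi\mathrm iKt}=s+\mathrm ic$, and put
$$b_l=\sqrt2q_l(K),\qquad B_l=1+b_l^2+b_{l-2}^2+\cdots,\qquad B_{-1}=B_{-2}=1 .$$

Adding both $\psi_{2K}$ and $\psi_{2K+1}$ adds $2F(K)^2+2G(K)^2$ to $1+\|\alpha\|^2$. The minimum of the sum is $1+b_d^2/B_{d-2}=B_d/B_{d-2}$. The same calculation in each degree $l\le d$, together with fact 2, gives
$$r_l:=\frac{B_l}{B_{l-2}}=\frac{(2K+1+l)(2K+l)}{(2K-l)(2K-1-l)}.\tag{S.8}$$
Put $r=r_d$, so that $D_{2K+1}=rD$. Since $1\le r_0\le r_1\le\cdots\le r_d$, we have $B_{d-2}\le B_{d-1}\le rB_{d-2}$.

Adding only $\psi_{2K}$ adds $2\{cF(K)+sG(K)\}^2$. With $Z=c^2B_{d-2}+s^2B_{d-1}$, the minimizer is now
$$\alpha_l=-c^2b_db_l/Z\quad(l\equiv d),\qquad \alpha_l=-cs\,b_db_l/Z\quad(l\not\equiv d).\tag{S.9}$$
The minimum is $D_{2K}/D=(c^2B_d+s^2B_{d-1})/Z$, which is nonincreasing in $B_{d-1}$. Therefore
$$\frac{r}{c^2+rs^2}\le\frac{D_{2K}(t)}D\le rc^2+s^2.\tag{S.10}$$

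### S.5.2 Part (a)

Both $c^2$ and $s^2$ integrate to $1/2$. Jensen's inequality in (S.10) gives
$$\frac2{1+r}\le\Big(\frac{J_{2K}}{J_{2K-1}}\Big)^2\le\frac{1+r}{2r}.$$
Since $J_{2K+1}^2=J_{2K-1}^2/r$, we get $(J_{p-1}/J_p)^2\ge2r/(1+r)$ for both $p=2K$ and $p=2K+1$.

Let $z=(2m-1)/(2K+m)$, which lies in $(0,1)$. By (S.8), $1/r\le(1-z)^2$, and so
$$(1+r)/(2r)\le1-z+z^2/2\le1/(1+z).$$
Using $\log(1+z)>2z/(2+z)$, we obtain
$$2\log(J_{p-1}/J_p)>\frac{2m-1}{p_0+2m}\qquad(m^\circ<p\le p_0).\tag{S.11}$$
With (S.7), this gives $g_0>(2m-1)/(p_0+2m)$, which proves (a).

### S.5.3 Part (b)

By part (a), Theorem 2(b) and a subsequence argument, it suffices to consider $m\to\infty$ with $m^2/p_0\to y\in[1/9,1]$, where $y\ne y_0$. We show that
$$\limsup mg_0\le y(1+e^y),\tag{S.12}$$
$$\liminf mg_0\ge y\{1+\min(e^y,2)\}\qquad\text{if }y>y_0.\tag{S.13}$$
The right side of (S.12) is below 2 when $y<y_0$. Since $0.67<y_0<\log2$, the right side of (S.13) exceeds 2 when $y>y_0$. So these two bounds prove (b).

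**Preliminary estimates.** For $0.9p_0<p<p_0$, take $K=\lceil p/2\rceil$ in Section S.5.1. All estimates below are uniform in this range. From (S.8), $\log r_l=\{1+o(1)\}(2l+1)/K$. Hence
$$r-1\sim4m/p,\qquad B_{d-2}\sim e^{m^2/p},\qquad b_d^2=(r-1)B_{d-2}\sim(4m/p)e^{m^2/p}.\tag{S.14}$$
Put $e_j=D^{-1}\int_0^1\{P_{p,t}(\partial)\psi_j(t)\}^2dt$. Since $D\le D_p\le rD$,
$$\mathcal I_p/J_p=1+\{1/2+o(1)\}\sum_{j=p+1}^{p_0}e_j.\tag{S.15}$$

If $p=2K-1$, then $e_{p+1}=b_d^2\int c^2$. If $p=2K$, then (S.9) gives $\sqrt2\{sF(K)-cG(K)\}=sb_dB_{d-1}/Z$, and $1\le B_{d-1}/Z\le r$. In both cases,
$$b_d^2/2\le e_{p+1}\le r^2b_d^2/2.\tag{S.16}$$

**Proof of (S.12).** Take $p=p_0-1$. By (S.10), $J_p/J_{p_0}=1+(r-1)/4+O(m^{-2})$. Combining this with (S.14)–(S.16) gives
$$m\log(\mathcal I_{p_0-1}/\mathcal I_{p_0})\to y+ye^y .$$

**Proof of (S.13), orders $m^\circ\le p\le0.9p_0$.** We have $H_p\ge D_{p_0}$. For large $m$, (S.10) shows that $D_{p_0}(t)$ varies by a factor of at most 2, so $D_{p_0}\ge J_{p_0}^{-2}/2$. By Jensen's inequality,
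$$\mathcal I_p/\mathcal I_{p_0}\ge(J_p/J_{p_0})^3/4 .$$
Now (S.11) gives $m\log(\mathcal I_p/\mathcal I_{p_0})/(p_0-p)\ge3y-o(1)$, uniformly over these orders.

**Proof of (S.13), orders $0.9p_0<p<p_0$.** For $p<j\le p_0$ put $k=\lfloor j/2\rfloor$, so that $K\le k<2K$. We claim that, for large $m$,
$$e_j\ge(b_d^2/2)\{k/(K+1)\}^{2d}.\tag{S.17}$$

If $p$ is odd, then $e_j=q_d(k)^2$, and the claim follows from fact 1. If $p$ is even and $k=K$, it follows from (S.16).

Suppose that $p$ is even and $K<k<2K$. The coefficients (S.9) have period $1/(2K)$ in $t$. Therefore $\{F(k)+\mathrm iG(k)\}^2e^{4\pi\mathrm ikt}$ integrates to zero, and $e_j=\int\{F(k)^2+G(k)^2\}\,dt$. Fact 1 gives $q_l(k)\le b_lq_d(k)/b_d$, so
$$F(k)\ge q_d(k)\{1-c^2(B_{d-2}-1)/Z\}\ge s^2q_d(k).$$
Since $\int s^4=3/8$, facts 1 and 3 yield
$$e_j\ge\frac38\Big\{1+\frac{d(d+1)}{2K}\Big\}^2\,\frac{b_d^2}2\Big(\frac k{K+1}\Big)^{2d}.$$
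Eventually $d(d+1)/(2K)>0.67$, because $y>y_0$. As $(3/8)(1.67)^2>1$, this proves (S.17).

Put $x=2d(p_0-p)/p_0$. Since $d/p\to0$ and $\log(j/p)\ge(j-p)/p_0$,
$$\sum_{j=p+1}^{p_0}\Big(\frac{\lfloor j/2\rfloor}{K+1}\Big)^{2d}\ge\{1-o(1)\}\sum_{l=1}^{p_0-p}e^{2dl/p_0}\ge\{1-o(1)\}\frac{p_0}{2d}(e^x-1).$$
By (S.14), (S.15) and (S.17),
$$\mathcal I_p/J_p\ge1+\{e^y/2-o(1)\}(e^x-1)\ge\exp\big[\{\min(e^y/2,1)-o(1)\}x\big].$$
The last step uses $1+\theta(e^x-1)\ge e^{\theta x}$ for $0\le\theta\le1$. Adding the bound on $\log(J_p/J_{p_0})$ from (S.11), we conclude that
$$\frac{m\log(\mathcal I_p/\mathcal I_{p_0})}{p_0-p}\ge y\min(e^y,2)+y-o(1),$$
uniformly over these orders. Together with the bound for $p\le0.9p_0$, this proves (S.13). ∎
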